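\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rind}{\mathcal R_{\rm ind}}
\newcommand{\Rna}{\mathcal R_{\rm na}}
\newcommand{\Rseq}{\mathcal R_{\rm seq}}
\newcommand{\gap}{\Delta^{\rm avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Factorization Norm-Based Regret Bounds for Policy Learning under Clustered Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy learning selects a treatment rule from a class of VC dimension $d$, using the outcomes of a randomized experiment.
This paper determines how the minimax regret depends on the cluster size when the experiment involves $N$ clusters of $M$ units whose treatments interfere additively.
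The analysis rests on the \emph{meta-supersample} of Rezazadeh, Jose, Durisi and Simeone, with the treatments in the role of the inner selection variables.
If the units are randomized by independent fair coins, the minimax regret is of order $\min\{1,\sqrt{dM/N}\}$ for every class, whereas the existing bound is linear in $M$.
If treatments may be correlated within a cluster, then, for every class and all $N$ and $M$, the minimax regret is given by an approximate factorization norm of the class, up to a factor $O(\sqrt{d\log 2M})$.
The upper bound uses a non-adaptive design, and the lower bound holds even for sequential experiments.
Finally, for decision trees of depth $L$, we show that the best non-adaptive experiment needs $\Theta(\epsilon^{-2}\log^{2L+1}M)$ clusters to reach a small regret $\epsilon$, against $\Theta(\epsilon^{-2}M)$ with independent coins.
\end{abstract}

\section{Introduction}
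Policy learning is the problem of deciding, from data, which individuals should be treated \cite{kt,aw}.
A \emph{policy} $\pi$ maps the covariates of an individual, or \emph{unit}, to a binary decision, and must belong to a given class $\Pi$, such as linear rules or shallow trees.
Units often come in \emph{clusters}, for instance villages or classrooms, inside which the treatment of one unit changes the outcomes of the others \cite{hh}.
We adopt the model of Zhang and Imai \cite{zi}.
There are $N$ independent clusters of $M$ units, and the expected outcome in a cluster is an affine function of its $M$ treatments, with coefficients that depend arbitrarily on the covariates of the whole cluster.
The pattern of interference is unknown.

The learner aims to maximize the \emph{value} $V(\pi)$, which is the average outcome in a new cluster whose units are all treated according to $\pi$.
Its \emph{regret} is the expected shortfall from the best value in $\Pi$.
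Without interference, the minimax regret is of order $\sqrt{d/N}$, where $d$ is the VC dimension of $\Pi$ \cite{kt}.
With interference, two questions arise.
How fast must the regret grow with $M$?
And how much of this growth can be avoided by designing the experiment well?

\paragraph*{Related Work}
For treatments that are independent given the covariates, with overlap parameter $\eta$, Zhang and Imai \cite{zi} proposed an additive inverse-probability-weighted estimator of the value.
They bounded the regret of its maximizer by a quantity of order $(M/\eta)\sqrt{d/N}$.
Their estimator is closely related to the pseudoinverse estimator for slate recommendation \cite{slate}, whose variance for a single policy is linear in $M$.
That variance suggests a dependence on $\sqrt M$, although a union bound over policies costs a logarithm.
Regret bounds for other models of interference appear in \cite{viviano,dpf}.
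For the model of \cite{zi}, we know of no earlier lower bound that grows with $M$, and of no result on the best design.

Our starting point comes from meta-learning.
Extending the conditional mutual information (CMI) framework of \cite{sz}, Rezazadeh \emph{et al.} \cite{meta} represent grouped data as the result of two nested random selections from a \emph{meta-supersample}.
An outer selection picks the tasks, and an inner selection picks the samples of each task.
Generalization is then analyzed with the meta-supersample held fixed.
A two-layer symmetrization was used earlier for ranking in \cite{clm}.

\paragraph*{Contributions}
We answer both questions by reading a clustered experiment as a nested selection: the outer level picks the clusters, and the inner level picks which potential outcome of each cluster is revealed.
This has two consequences.
(\emph{i}) Using the two levels in succession separates the outcome from the treatments.
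Together with a lower bound, this gives the minimax regret under independent randomization up to absolute constants.
(\emph{ii}) The inner selection is now carried out by the experimenter, so its law can be optimized.
The optimum is governed by the $\gamma_2$ factorization norm of the decisions that $\Pi$ can make on one cluster.
It follows that independent randomization is suboptimal by a power of $M$ for \emph{every} VC class.
For decision trees, the dependence on $M$ becomes polylogarithmic, and it stays so under interactions of any fixed order.

Several of our tools have precedents.
Designs and estimators for a fixed causal effect under interference are studied in \cite{rollout,snipe,ekuy,ka}; in particular, \cite{rollout} uses polynomial extrapolation in the treatment probability.
Experimenting with actions outside the set to be optimized is the theme of transductive linear bandits \cite{fiez}.
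Closest to our second result is the characterization of non-interactive locally private estimation and learning by the approximate $\gamma_2$ norm \cite{enu,enp}.
Our lower bound adapts their dual view of this norm, in the two-point form familiar from \cite{donoho}, to a problem in which the limited resource is the treatment vector.

\section{Problem Definition}\label{sec:def}
This section fixes the model and the notation.
Logarithms are natural unless marked otherwise, $C$ denotes absolute constants, and
\[
\ell=\log_2(2M).
\]

\paragraph*{Clusters and Policies}
A cluster is a pair $Z=(X,Y)$.
Here $X=(X^1,\dots,X^M)\in\mathcal X^M$ lists the covariates, which may be dependent.
The random function $Y:\{\pm1\}^M\to[-1,1]$ gives the average outcome $Y(a)$ of the cluster under each treatment vector $a$.
The law of $Z$ is the \emph{environment}.
Except in Theorem~\ref{th:beta}, it is assumed to be \emph{additive}:
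\begin{equation}
f_x(a):=\E[Y(a)\mid X=x]=\theta_0(x)+\ip{\theta(x)}{a}
\label{eq:add}
\end{equation}
for unknown functions $\theta_0$ and $\theta$.
Since $|f_x|\le1$ on the cube, $\|\theta(x)\|_1\le1$.

The class $\Pi$ consists of measurable maps $\mathcal X\to\{\pm1\}$ and has VC dimension $1\le d<\infty$.
To avoid questions of measurability, we take it to be countable.
We write $\pi(x)=(\pi(x^1),\dots,\pi(x^M))$ and call the elements of $\Pi(x)=\{\pi(x):\pi\in\Pi\}$ \emph{patterns}.
The value of a policy is $V(\pi)=\E[Y(\pi(X))]$.

\paragraph*{Designs and Learners}
The clusters $Z_1,\dots,Z_N$ are drawn independently from the environment.
A \emph{design} chooses the treatment vectors $A_1,\dots,A_N$.
We use four nested families of designs.
\begin{itemize}
\item In a \emph{sequential} design, $A_i$ may depend on all covariates, on the treatments and observed outcomes of earlier clusters, and on external randomness.
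\item A \emph{non-adaptive} design makes no use of outcomes.
\item A \emph{local} design sets $A_i=\mathsf a(X_i,\Omega_i)$ for a fixed map $\mathsf a$ and i.i.d.\ seeds $\Omega_i$ that are independent of the clusters.
\item An \emph{independent} design is a local design in which, given $X_i=x$, the entries $A_i^j$ are independent, with known means $m_j(x)$ and variances $v_j(x)=1-m_j(x)^2$.
\end{itemize}
The last family is the setting of \cite{zi} with known propensities.

The learner observes $(X_i,A_i,Y_i(A_i))_{i\le N}$ and the randomness of the design.
It returns $\hat\pi\in\Pi$ and incurs
\[
\Reg=\sup_{\pi\in\Pi}V(\pi)-\E[V(\hat\pi)].
\]
The minimax regret is the infimum over learners of the supremum of $\Reg$ over additive environments.
We denote it by $\Rind$ for a given independent design.
We denote it by $\Rna$ or $\Rseq$ when the infimum also ranges over non-adaptive or sequential designs.
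In our lower bounds, all units of a cluster have the same outcome.
Hence all results remain valid if individual outcomes are observed.

\section{A Meta-Supersample Framework for Policy Learning}\label{sec:frame}
All our upper bounds combine a local design with a bounded \emph{score} $\phi(x,\omega,p)$, defined for $p\in\Pi(x)$.
The score yields the criterion
\[
\widehat V(\pi)=\frac1N\sum_{i=1}^NY_i(A_i)\,\phi(X_i,\Omega_i,\pi(X_i)),
\]
whose mean for fixed $\pi$ we denote by $\bar V(\pi)$.
The criterion takes finitely many values, so it has a maximizer $\hat\pi$.
Since $\bar V(\pi)\le\E[\widehat V(\hat\pi)]$ for every $\pi$, this learner satisfies
\begin{equation}
\Reg\le\mathrm{bias}+\gap,
\label{eq:dec}
\end{equation}
where
\begin{align*}
\mathrm{bias}&=\sup_{\pi,\pi'\in\Pi}\bigl[(V-\bar V)(\pi)-(V-\bar V)(\pi')\bigr],\\
\gap&=\E\bigl[\widehat V(\hat\pi)-\bar V(\hat\pi)\bigr].
\end{align*}
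The first term depends only on the design, the score and the environment.
The second is an average generalization gap, and it is defined for any learner.

\subsection{Meta-Supersample and Per-Cluster Supersample}\label{sec:super}
Draw $2N$ independent clusters $\tilde{\bm Z}=(Z_{i,r})$, with $i\le N$ and $r\in\{0,1\}$, each with its full table of potential outcomes.
This is our meta-supersample.
The outer selection variables are independent fair bits $\bm R=(R_i)$, and the inner ones are independent seeds $\bm\Omega=(\Omega_{i,r})$.
The experiment is run on the clusters $Z_{i,R_i}$ with the seeds $\Omega_{i,R_i}$.
In contrast with \cite{meta}, the two members of a pair need separate inner variables, because the score depends on them.

Let $A_{i,r}=\mathsf a(X_{i,r},\Omega_{i,r})$, $\varepsilon_i=(-1)^{R_i}$, and
\[
G_{i,r}(\pi)=Y_{i,r}(A_{i,r})\,\phi(X_{i,r},\Omega_{i,r},\pi(X_{i,r})).
\]
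The unselected clusters and seeds are independent of $\hat\pi$.
Therefore
\begin{equation}
\gap=\frac1N\,\E\sum_{i=1}^N\varepsilon_i\bigl(G_{i,0}(\hat\pi)-G_{i,1}(\hat\pi)\bigr).
\label{eq:ghost}
\end{equation}

For an independent design, the inner level can be resolved unit by unit.
The \emph{per-cluster supersample} holds two conditionally independent draws of each treatment, and a fair bit $S_i^j$ selects one of them.

\subsection{Choosing the Inner Selection}\label{sec:designs}
For an independent design with $v_j(x)\ge\eta>0$, we use
\begin{equation}
\phi=\sum_{j=1}^Mp^j\,\frac{A^j-m_j(x)}{v_j(x)}.
\label{eq:ipw}
\end{equation}
By \eqref{eq:add}, $\E[f_x(A)\phi]=\ip{\theta(x)}{p}$, so the bias is zero.
The resulting criterion differs from the estimator of \cite{zi} by a term that does not depend on the policy.
The two learners thus coincide.

To improve on \eqref{eq:ipw}, we need the factorization norm of a matrix $B$ with $M$ columns,
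\[
\gamma_2(B)=\min\Bigl\{\max_{k,j}\|u_k\|_2\|w_j\|_2:\ B_{kj}=\ip{u_k}{w_j}\Bigr\}.
\]
It is a norm, and if $\|B\|_{\max}$ denotes the largest absolute entry, then
\begin{equation}
\|B\|_{\max}\le\gamma_2(B)\le\sqrt M\,\|B\|_{\max}.
\label{eq:triv}
\end{equation}
By the dual form of Grothendieck's inequality, with constant smaller than $2$, every matrix with $\gamma_2\le1/2$ is a convex combination of rank-one sign matrices (see \cite{ls}).
Hence there are random sign vectors $\sigma$ and $z$ such that
\begin{equation}
B=2\gamma_2(B)\,\E[\sigma z^{\top}],\qquad\E[\sigma]=0.
\label{eq:groth}
\end{equation}
The second property is obtained by multiplying both vectors by one independent fair sign.

Fix a reference policy $\pi_0\in\Pi$.
Let $D_x$ be the matrix with rows $(p-\pi_0(x))/2$, indexed by $p\in\Pi(x)$.
For $t>0$, define
\begin{align}
\gamma&=\max_{x\in\mathcal X^M}\gamma_2(D_x),\nonumber\\
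\Gamma(t)&=\max_{x\in\mathcal X^M}\min_B\bigl\{\|D_x-B\|_{\max}+t\,\gamma_2(B)\bigr\}.
\label{eq:Gamma}
\end{align}
The maxima range over finitely many matrices.
From the definition and \eqref{eq:triv},
\begin{equation}
\begin{gathered}
\min\{1,t\}\le\Gamma(t)\le\min\{1,t\gamma\},\\
\Gamma(ct)\le c\,\Gamma(t)\quad\text{for }c\ge1,\\
\Gamma(t)=t\gamma\quad\text{for }t\le M^{-1/2}.
\end{gathered}
\label{eq:props}
\end{equation}

The \emph{factorization design} with parameter $t$ treats a cluster with covariates $x$ as follows.
It takes a minimizer $B_x$ in \eqref{eq:Gamma}, chosen as a function of $(\Pi(x),\pi_0(x))$.
It then draws $(\sigma,z)$ as in \eqref{eq:groth} for $B_x$, and sets
\begin{equation}
A=z,\qquad\phi=4\gamma_2(B_x)\,\sigma_p.
\label{eq:fact}
\end{equation}
This design is local and needs no knowledge of the environment.

\section{Bounds on the Minimax Regret}\label{sec:bounds}
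We first state the regret bounds, and then the inequalities for $\gap$ on which the upper bounds rest.

\subsection{Main Results}
\begin{theorem}\label{th:ind}
Fix an independent design and $\eta\in(0,1]$, and let
\[
\epsilon_*=\min\Bigl\{1,\sqrt{\frac{dM}{\eta N}}\Bigr\}.
\]
If $v_j(x)\ge\eta$ for all $j$ and $x$, then $\Rind\le C\epsilon_*$.
If $v_j(x)\le\eta$ for all $j$ and $x$, then $\Rind\ge\epsilon_*/8$.
\end{theorem}

The proof is in Appendix~\ref{app:ind}.
The theorem replaces the factor $M/\eta$ of \cite{zi} by its square root, for the same learner, and shows that no further improvement is possible under the same assumptions.
For $M=1$, it reduces to the $\sqrt{d/N}$ rate of \cite{kt}.
With $\eta=1$, the lower bound applies to every independent design.
The next theorem, our main result, describes what can be achieved outside this family.

\begin{theorem}\label{th:main}
For every class $\Pi$ and all $N,M\ge1$,
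\begin{equation}
\frac1{14}\,\Gamma\Bigl(\frac1{\sqrt N}\Bigr)\le\Rseq\le\Rna\le C\,\Gamma\Bigl(\sqrt{\frac{d\ell}{N}}\Bigr).
\label{eq:main}
\end{equation}
The upper bound is achieved by the factorization design.
In particular, for $N\ge M$,
\begin{equation}
\frac{\gamma}{14\sqrt N}\le\Rseq\le\Rna\le C\gamma\sqrt{\frac{d\ell}{N}},
\label{eq:large}
\end{equation}
and the last inequality holds for all $N$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.
By \eqref{eq:props}, the two ends of \eqref{eq:main} differ by a factor of at most $C\sqrt{d\ell}$.
For a fixed class, the dependence on the cluster size is therefore known up to $\sqrt{\log 2M}$, and reacting to earlier outcomes cannot save more than this factor.
The term $\sqrt M$ in Theorem~\ref{th:ind} corresponds to the trivial factorization behind the upper bound in \eqref{eq:triv}.

The benefit of a good design does not require additivity.

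\begin{theorem}\label{th:beta}
For every integer $\beta\ge1$, there are a constant $C_\beta$ depending only on $\beta$, a local design and a learner such that
\[
\Reg\le C_\beta(1+\gamma)^\beta\sqrt{\frac{d\ell}{N}}
\]
in every environment in which all $f_x$ are polynomials of degree at most $\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:beta}.

\subsection{Supersample Inequalities}
The first inequality is the counterpart of the environment-level CMI bound of \cite{meta}.
It shows that the gap is controlled by the fluctuations of the score under the inner selection, which can be much smaller than its range.
Let $U=(\hat\pi(X_{i,r}))_{i,r}$ collect the decisions of the learned policy on the meta-supersample.

\begin{proposition}\label{pr:cmi}
Suppose that $\E\cosh(\lambda\phi(x,\Omega,p))\le e^{\lambda^2s^2/2}$ for all $x$, $p$ and $\lambda\in\mathbb R$.
Then every learner satisfies
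\[
\gap\le\sqrt{\frac{8s^2\,\mathrm I(U;\bm R,\bm\Omega\mid\tilde{\bm Z})}{N}}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cmi}.
\end{IEEEproof}

For independent fair coins, one can take $s^2=M$, although the score \eqref{eq:ipw} can be as large as $M$.
For the factorization design, one can take $s=4\Gamma(t)/t$.
By Sauer's lemma, the CMI is at most $d\log(2NM+1)$.
For these two designs, Proposition~\ref{pr:cmi} thus gives our upper bounds up to a logarithm.
The next two inequalities remove that logarithm by chaining over the selection variables.

\begin{proposition}\label{pr:two}
For an independent design with $v_j(x)\ge\eta$ and the score \eqref{eq:ipw}, every learner satisfies $\gap\le C\sqrt{dM/(\eta N)}$.
\end{proposition}

\begin{proposition}\label{pr:bdd}
For a local design and a score with $|\phi|\le s$, every learner satisfies $\gap\le Cs\sqrt{d\ell/N}$.
\end{proposition}
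\begin{IEEEproof}
Both propositions are proved in Appendix~\ref{app:chain}.
\end{IEEEproof}

Proposition~\ref{pr:two} uses both levels of selection.
The inner bits cannot be applied directly, since changing one treatment changes the outcome that multiplies all $M$ terms of \eqref{eq:ipw}.
The outer bits remove this outcome first.
The inner bits then produce cancellation among all $NM$ units.

\section{Examples}\label{sec:ex}
We evaluate the bounds for the usual policy classes on $\mathcal X=\mathbb R^q$, with rational parameters.
For these classes we take $\pi_0\equiv-1$, so that $D_x$ is the incidence matrix of the treated sets.
Table~\ref{tab} compares the results.

\paragraph*{Thresholds}
For rules that treat the units with $x^j\le c$, a good design can be written down by hand.
It uses the dyadic decomposition familiar from private counting \cite{dnpr}.
Sort the units of the cluster, and draw a level $h$ uniformly from $\{0,\dots,\lfloor\ell\rfloor-1\}$.
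Cut the list into consecutive blocks of $2^h$ units, the last of which may be shorter, and give each block one fair coin as its treatment.

Each treated set is a prefix of the list.
By the binary expansion of its length, it is a disjoint union of at most one block per level.
Let the score be $2\lfloor\ell\rfloor$ times the coin of its block at level $h$, and zero if it has no such block.
Then $\E[f_x(A)\phi]=f_x(p)-f_x(\pi_0(x))$, so the bias is zero.
Proposition~\ref{pr:bdd} gives $\Reg\le C\ell^{3/2}/\sqrt N$.

\paragraph*{Decision Trees}
For trees, the upper bound of Theorem~\ref{th:main} is exact among non-adaptive designs.

\begin{proposition}\label{pr:tree}
Let $\Pi$ consist of the decision trees of depth at most $L$ with axis-aligned splits, where $1\le L\le q$.
For all $N$ and $M$, up to factors depending only on $L$ and $q$,
\[
\Rna\asymp\min\Bigl\{1,\frac{\ell^{\,L+1/2}}{\sqrt N}\Bigr\}.
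\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tree}.
\end{IEEEproof}

\paragraph*{Linear Rules and General VC Classes}
We use three known facts on combinatorial discrepancy.
\begin{itemize}
\item The hereditary discrepancy of a matrix $B$ with $k\ge2$ rows lies between $\gamma_2(B)/(C\log k)$ and $C\gamma_2(B)\sqrt{\log k}$ \cite{mnt}.
\item If a set system has $O(n^q)$ traces on every $n$ points, with $q>1$, then its discrepancy on $M$ points is $O(M^{1/2-1/(2q)})$ \cite{mat}.
\item Halfspaces in $\mathbb R^q$ attain this order on suitable point sets \cite{alex}.
\end{itemize}
Hence, for linear rules with $q\ge2$ and for $N\ge M$, \eqref{eq:large} gives
\[
\frac{c_q\,M^{\frac12-\frac1{2q}}}{\sqrt{\ell N}}\le\Rseq\le\Rna\le\frac{C_q\,M^{\frac12-\frac1{2q}}\,\ell^{3/2}}{\sqrt N},
\]
with positive constants $c_q$ and $C_q$.
For an arbitrary class, $D_x$ is, up to the signs of its columns, the incidence matrix of the sets $\{\pi\ne\pi_0\}$.
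These sets have VC dimension $d$, so the same upper bound holds with $q=\max\{d,2\}$.
Comparison with Theorem~\ref{th:ind} shows that, for $N\ge M$, every VC class gains a power of $M$ over independent randomization.

\begin{table}[t]
\centering
\caption{Order of $\sqrt N\times$ regret as a function of $M$, for $N\ge M$. The last entry holds up to logarithmic factors.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Depth-$L$ trees & Linear rules\\
\midrule
Upper bound of \cite{zi} & $M$ & $M$\\
Independent fair coins & $M^{1/2}$ & $M^{1/2}$\\
Best non-adaptive design & $\log^{L+1/2}M$ & $M^{1/2-1/(2q)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Treating a clustered experiment as a nested selection from a meta-supersample has allowed us to identify the cost of additive interference in policy learning.
The cost is $\sqrt M$ under independent randomization, and a factorization norm of the policy class under the best design.
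For general classes, a factor $\sqrt{d\log 2M}$ remains between the two sides of Theorem~\ref{th:main}.
We do not claim that the exponent $\beta$ in Theorem~\ref{th:beta} is optimal, and we have not addressed unknown propensities or computational cost.

\appendices

\section{Proof of Proposition~\ref{pr:cmi}}\label{app:cmi}
Fix $\tilde{\bm Z}$ and a policy $\pi$.
The terms $\varepsilon_i(G_{i,0}-G_{i,1})$ are independent, and they depend on $\pi$ only through its decisions on the meta-supersample.
Average over $R_i$, and then use the convexity of $\cosh$ and $|Y|\le1$:
\begin{align*}
\E\,e^{\lambda\varepsilon_i(G_{i,0}-G_{i,1})}&=\E\cosh\bigl(\lambda(G_{i,0}-G_{i,1})\bigr)\\
&\le\frac12\sum_{r=0}^1\E\cosh(2\lambda G_{i,r})\le e^{2\lambda^2s^2}.
\end{align*}
Thus, under $P_{U|\tilde{\bm Z}}P_{\bm R\bm\Omega}$, the sum of the $N$ terms has moment generating function at most $e^{2N\lambda^2s^2}$.
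The Donsker--Varadhan inequality and \eqref{eq:ghost} give
\[
\lambda N\gap\le\mathrm I(U;\bm R,\bm\Omega\mid\tilde{\bm Z})+2N\lambda^2s^2.
\]
Optimizing over $\lambda>0$ proves the claim.

\section{Proof of Propositions~\ref{pr:two} and~\ref{pr:bdd}}\label{app:chain}
The pseudo-dimension of $\mathcal T\subset\mathbb R^n$ is the largest number of coordinates on which, for suitable thresholds, $\mathcal T$ realizes every above/below pattern.
We use the following consequence of Dudley's inequality and the uniform entropy bound \cite[Cor.~2.2.8 and Thm.~2.6.7]{vw}.
If $\mathcal T$ has pseudo-dimension at most $k$, where $k\ge1$, and $|y_i|\le F_i$ for all $y\in\mathcal T$, then, for independent fair signs $\varepsilon_i$,
\begin{equation}
\E\sup_{y\in\mathcal T}\sum_{i=1}^n\varepsilon_iy_i\le C\sqrt k\,\|F\|_2.
\label{eq:dudley}
\end{equation}

Bound each of the two sums in \eqref{eq:ghost} by its supremum over $\Pi$.
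Dropping the index $r=0$, and writing $\phi_i(\pi)$ for the score of cluster $i$, we obtain
\begin{equation}
\gap\le\frac2N\,\E\sup_\pi\sum_{i=1}^N\varepsilon_iY_i(A_i)\phi_i(\pi),
\label{eq:sym}
\end{equation}
where the signs are independent of all other variables.

\emph{Proposition~\ref{pr:two}, outer level.}
Condition on everything except the signs.
The map $y\mapsto\E_\varepsilon\sup_\pi\sum_i\varepsilon_iy_i\phi_i(\pi)$ is convex on $[-1,1]^N$ and takes the same value at all vertices.
We may therefore replace each $Y_i(A_i)$ by $1$:
\[
\gap\le\frac2N\,\E\sup_\pi\sum_{i,j}\varepsilon_i\,\frac{A_i^j-m_j(X_i)}{v_j(X_i)}\,\pi(X_i^j).
\]

\emph{Proposition~\ref{pr:two}, inner level.}
Let $\check A_i^j$ be the second draw in the per-cluster supersample.
By Jensen's inequality, replacing $m_j(X_i)$ by $\check A_i^j$ can only increase the right-hand side.
Given the covariates and the outer signs, the variables
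\[
W_i^j=\varepsilon_i\,(A_i^j-\check A_i^j)/v_j(X_i)
\]
are independent and symmetric, with second moments $2/v_j(X_i)\le2/\eta$.
Exchanging the two draws according to $S_i^j$ preserves their joint law.
Hence
\[
\gap\le\frac2N\,\E\sup_\pi\sum_{i,j}(-1)^{S_i^j}\,W_i^j\,\pi(X_i^j).
\]
For fixed $W$ and fixed covariates, the set of vectors $(W_i^j\pi(X_i^j))_{i,j}$ has pseudo-dimension at most $d$.
Applying \eqref{eq:dudley} to the inner bits yields
\[
\gap\le\frac{2C\sqrt d}{N}\,\E\|W\|_2\le\frac{2C\sqrt d}{N}\sqrt{\frac{2NM}{\eta}}.
\]

\emph{Proposition~\ref{pr:bdd}.}
We count patterns as in multiple-instance learning \cite{st}.
The $i$th term of \eqref{eq:sym} depends on $\pi$ only through $\pi(X_i)$.
Suppose that $n\ge d$ of these terms realize every above/below pattern.
Then $\Pi$ has at least $2^n$ traces on at most $nM$ points.
With $u=n/d$, Sauer's lemma gives
\[
2^u\le euM\le3\cdot2^{u/2}M,
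\]
so $n\le2d\log_2(3M)\le4d\ell$.
The claim follows from \eqref{eq:sym} and \eqref{eq:dudley} with $F_i=s$.

\section{Proof of Theorem~\ref{th:ind}}\label{app:ind}
The upper bound follows from \eqref{eq:dec}, Proposition~\ref{pr:two} and $\Reg\le2$.

All our lower bounds use \emph{sign environments}.
Given functions $f_x$ with values in $[-1,1]$, draw $\zeta$ uniformly from $[-1,1]$, independently of $X$.
Give all units of the cluster the outcome $Y(a)=1$ if $\zeta\le f_X(a)$, and $Y(a)=-1$ otherwise.
Then $Y(a)$ has conditional mean $f_X(a)$.
Let $\mathrm{kl}(\mu,\mu')$ be the relative entropy between two random signs with means $\mu$ and $\mu'$.
We have $\mathrm{kl}(\mu,0)\le\mu^2$ for all $\mu$.
For $|\mu|\le1/2$, we also have
\begin{equation}
\begin{aligned}
\mathrm{kl}(0,\mu)&=-\tfrac12\log(1-\mu^2)\le\mu^2,\\
\mathrm{kl}(\mu,-\mu)&=\mu\log\tfrac{1+\mu}{1-\mu}\le3\mu^2.
\end{aligned}
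\label{eq:kl}
\end{equation}

Let $\Pi$ shatter $\chi_1,\dots,\chi_d\in\mathcal X$, and let $X=(\chi_k,\dots,\chi_k)$ with $k$ uniform.
Put $\delta=\epsilon_*/2$.
For $\xi\in\{\pm1\}^d$ and $x=(\chi_k,\dots,\chi_k)$, define
\[
f_x(a)=\frac{\xi_k\delta}{2M}\sum_{j=1}^M\bigl(a^j-m_j(x)\bigr).
\]
This function is additive and bounded by $1/2$.
In such a cluster, a policy treats either every unit or none, and the two values differ by $\xi_k\delta$.
The regret of $\pi$ is therefore $\delta/d$ times the number of $k$ with $\pi(\chi_k)\ne\xi_k$.

Since the treatments are independent, $\E[f_x(A)^2]\le\delta^2\eta/(4M)$.
By \eqref{eq:kl}, flipping one coordinate of $\xi$ changes the law of the data by a relative entropy of at most
\[
\frac Nd\cdot\frac{3\delta^2\eta}{4M}\le\frac3{16}.
\]
By Pinsker's inequality, the total variation distance is below $1/2$.
For uniform $\xi$, each event $\hat\pi(\chi_k)\ne\xi_k$ then has probability at least $1/4$.
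The average regret is at least $\delta/4=\epsilon_*/8$.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\emph{Upper bound.}
Run the factorization design with $t=\sqrt{d\ell/N}$.
Write $B_x(p)$ and $D_x(p)$ for the rows indexed by $p$.
By \eqref{eq:groth} and \eqref{eq:fact},
\[
\E[f_x(A)\phi]=2\ip{\theta(x)}{B_x(p)},
\]
whereas $f_x(p)-f_x(\pi_0(x))=2\ip{\theta(x)}{D_x(p)}$.
Since $\|\theta(x)\|_1\le1$ and $\|D_x-B_x\|_{\max}\le\Gamma(t)$, every policy satisfies
\[
|V(\pi)-V(\pi_0)-\bar V(\pi)|\le2\Gamma(t).
\]
The bias is thus at most $4\Gamma(t)$.
Moreover, $|\phi|\le4\Gamma(t)/t$, so Proposition~\ref{pr:bdd} gives $\gap\le C\Gamma(t)$.
The bound follows from \eqref{eq:dec}.

\emph{Lower bound.}
Fix a sequential design and a learner.
Let $t=N^{-1/2}$, and let $x$ attain the maximum in \eqref{eq:Gamma}.
Give every cluster the covariates $x$.
For $\|\theta\|_1\le1$, let $P_\theta$ be the law of the whole experiment, including all external randomness, in the sign environment with $f_x(a)=\ip{\theta}{a}$.
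Define
\[
\Sigma=\frac1N\sum_{i=1}^N\E_{P_0}[A_iA_i^\top].
\]
This matrix is positive semidefinite and has unit diagonal.

We first find a direction that matters for the value but is poorly explored.
Let
\[
\mathcal K=\{\theta:\|\theta\|_1\le1,\ \|\Sigma^{1/2}\theta\|_2\le t\}.
\]
For every $y\in\mathbb R^M$,
\begin{equation}
\max_{\theta\in\mathcal K}\ip{\theta}{y}=\min_u\bigl\{\|y-\Sigma^{1/2}u\|_\infty+t\|u\|_2\bigr\}.
\label{eq:dual}
\end{equation}
To see this, write the $\ell_\infty$ norm as a maximum over $\|\theta\|_1\le1$, and exchange minimum and maximum by the minimax theorem.
The infimum of $t\|u\|_2-\ip{\Sigma^{1/2}\theta}{u}$ over $u$ is $0$ if $\|\Sigma^{1/2}\theta\|_2\le t$, and $-\infty$ otherwise.

Let $g$ be the largest value of \eqref{eq:dual} over the rows $y=D_x(p)$, and let $u_p$ be the corresponding minimizers.
The matrix $B$ with entries $B_{pj}=\ip{u_p}{\Sigma^{1/2}e_j}$ satisfies $\|D_x-B\|_{\max}\le g$.
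Because $\|\Sigma^{1/2}e_j\|_2=1$, it also satisfies $t\gamma_2(B)\le g$.
Hence $g\ge\Gamma(t)/2$.
Choose $\theta\in\mathcal K$ and $p$ with $\ip{\theta}{D_x(p)}=g$.

Now consider $P_\pm=P_{\pm\theta/2}$.
The design uses the same rule in all environments.
Therefore the chain rule and \eqref{eq:kl} give
\[
\KL(P_0\|P_\pm)\le\frac14\sum_{i=1}^N\E_{P_0}\ip{\theta}{A_i}^2=\frac N4\,\theta^\top\Sigma\theta\le\frac14.
\]
By Pinsker's inequality and the triangle inequality, the total variation distance between $P_+$ and $P_-$ is at most $1/\sqrt2$.

The values in the two environments are $\pm\ip{\theta}{\pi(x)}/2$.
Their common range over $\Pi$ has length $J\ge\ip{\theta}{p-\pi_0(x)}/2=g$.
The two regrets of any policy in $\Pi$ are nonnegative and add up to $J$.
Consequently, the two expected regrets of the learner add up to at least $J(1-1/\sqrt2)$.
One of them is at least
\[
\frac{1-1/\sqrt2}{4}\,\Gamma(t)\ge\frac{\Gamma(t)}{14}.
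\]
This proves \eqref{eq:main}, and \eqref{eq:large} follows from \eqref{eq:props}.

\section{Proof of Theorem~\ref{th:beta}}\label{app:beta}
The matrix whose rows are the patterns $p\in\Pi(x)$ is the sum of $2D_x$ and a rank-one sign matrix.
Its $\gamma_2$ norm is thus at most $2\gamma+1$.
With $\kappa=4\gamma+2$, Grothendieck's inequality provides random sign vectors $(\sigma,z)$ such that $\E[\sigma_pz]=p/\kappa$ for all $p$.

The design has two stages.
For the cluster, it draws $\beta$ independent copies $(\sigma^{(l)},z^{(l)})$ and an independent vector $T$, uniform on $\mathcal Q=[-1/\beta,1/\beta]^\beta$.
It then treats the units independently, with mean vector
\[
\mu=\sum_{l=1}^\beta T_lz^{(l)}\in[-1,1]^M.
\]
Identify $f_x$ with its multilinear extension to $\mathbb R^M$, which has degree at most $\beta$.
Given the first stage, the mean outcome is $f_x(\mu)$.

Fix $p$, and put $\tau_l=\sigma_p^{(l)}T_l$ and $w_l=\sigma_p^{(l)}z^{(l)}$.
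Then $\tau$ is uniform on $\mathcal Q$ and independent of $(w_l)$.
The $w_l$ are independent with mean $p/\kappa$, and $\mu=\sum_l\tau_lw_l$.

The polynomials of degree at most $\beta$ in $\tau$ form a finite-dimensional inner product space under the uniform law on $\mathcal Q$.
Hence, for $0\le k\le\beta$, there is a polynomial $\psi_k$, depending only on $k$ and $\beta$, such that $\E[\psi_k(\tau)F(\tau)]$ is the coefficient of $\tau_1\cdots\tau_k$ in every such polynomial $F$.
For $F(\tau)=f_x(\sum_l\tau_lw_l)$, this coefficient is $\nabla^kf_x(0)[w_1,\dots,w_k]$.
Its mean over the $w_l$ is $\kappa^{-k}\nabla^kf_x(0)[p,\dots,p]$.
By Taylor's formula, the score
\[
\phi=\sum_{k=0}^\beta\frac{\kappa^k}{k!}\,\psi_k(\tau)
\]
satisfies $\E[f_x(A)\phi]=f_x(p)$, so the bias is zero.
Each $\psi_k$ is bounded on $\mathcal Q$, so $|\phi|\le C_\beta(1+\gamma)^\beta$.
The theorem follows from \eqref{eq:dec} and Proposition~\ref{pr:bdd}, neither of which uses additivity.

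\section{Proof of Proposition~\ref{pr:tree}}\label{app:tree}
\emph{Upper bound.}
For any ordering of $M$ points, each prefix is a disjoint union of at most $\ell$ dyadic blocks, and each point lies in at most $\ell$ blocks.
The incidence matrix of the prefixes therefore has $\gamma_2\le\ell$.
Axis-aligned halfspaces, and the whole space, are prefixes of $2q$ orderings.
By the triangle inequality, their incidence matrix has $\gamma_2\le2q\ell$.

A leaf is an intersection of $L$ such sets, so tensor products of the factorization give $\gamma_2\le(2q\ell)^L$ for leaves.
A treated set is a disjoint union of at most $2^L$ leaves.
Repeating rows does not change $\gamma_2$, so $\gamma\le(4q\ell)^L$.
The VC dimension depends only on $L$ and $q$.
The upper bound now follows from \eqref{eq:main} and \eqref{eq:props}.

\emph{Lower bound.}
Let $n=\lfloor M^{1/L}\rfloor$.
If $n<2^{4L+12}$, then $\ell$ is bounded in terms of $L$, and the claim follows from \eqref{eq:main} and $\Gamma(N^{-1/2})\ge N^{-1/2}$.
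Assume from now on that $n\ge2^{4L+12}$.

We use a Hilbert matrix, the classical witness for triangular truncation \cite{kp}:
\[
H_{kj}=\frac1{k-j+1/2},\qquad k,j\in[n]=\{1,\dots,n\}.
\]
It has three properties.
\begin{enumerate}
\item Its spectral norm is at most $4$.
Indeed, if $j$ ranges over $\mathbb Z$, distinct rows are orthogonal by partial fractions and telescoping, and each row has squared norm $\sum_{j\in\mathbb Z}(j+1/2)^{-2}<16$.
\item Each row has $\ell_1$ norm between $\frac12\log n$ and $4\log n$.
\item Let $b=\lfloor\sqrt n\rfloor$ and $I_k=\{k-b+1,\dots,k+b\}$.
If $I_k\subset[n]$, the entries of row $k$ on $I_k$ sum to zero, and their absolute values sum to at least $\log n$.
\end{enumerate}
The last two follow from antisymmetry about $k+1/2$ and from $\log(h+1)\le\sum_{i=1}^h(i-1/2)^{-1}\le2+\log h$.

In every cluster, place $n^L$ units on the grid $[n]^L$ in the first $L$ coordinates, with the other coordinates equal to zero.
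Give the remaining units fixed covariates and zero effect.
For $k\in[n]^L$, let $P_k$ be the law of the experiment in the sign environment with $f_x(a)=\ip{\theta^{(k)}}{a}$, where
\begin{gather*}
\theta^{(k)}_j=\frac{\delta}{(4\log n)^L}\prod_{l=1}^LH_{k_lj_l},\qquad j\in[n]^L,\\
\delta^2=\min\Bigl\{1,\frac{(\log n)^{2L+1}}{16N}\Bigr\}.
\end{gather*}
By the second property, $\|\theta^{(k)}\|_1\le1$.
A tree that splits coordinate $l$ at $k_l+1/2$ on level $l$ can reproduce the signs of $\theta^{(k)}$.
The optimal value is thus $\|\theta^{(k)}\|_1$.

Represent each policy by one fixed tree.
Say that it \emph{misses} $k$ if $I_{k_1}\subset[n]$ and none of its splits on the first coordinate separates two points of $I_{k_1}$.
In that case, on the slab $j_1\in I_{k_1}$, the policy does not depend on $j_1$.
By the third property, the slab contributes zero to its value.
Its regret is then at least the $\ell_1$ mass of $\theta^{(k)}$ on the slab, which is at least $8^{-L}\delta$.

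A tree has fewer than $2^L$ splits.
Each split cuts at most $2b$ windows, and at most $2b$ windows are not contained in $[n]$.
Hence a given policy misses all but a fraction $2^{L+1}/\sqrt n\le n^{-1/4}$ of the indices $k$.

Let $k$ be uniform, and let $P_0$ be the law of the experiment for $f_x\equiv0$.
For a non-adaptive design, the law of the treatments does not depend on $k$.
By the first property, applied to $H^{\otimes L}$, every sign vector $a$ satisfies
\[
\frac1{n^L}\sum_k\ip{\theta^{(k)}}{a}^2\le\frac{\delta^2}{(\log n)^{2L}}.
\]
Since $\mathrm{kl}(\mu,0)\le\mu^2$, it follows that
\[
\mathrm I(k;\hat\pi)\le\frac1{n^L}\sum_k\KL(P_k\|P_0)\le\frac{N\delta^2}{(\log n)^{2L}}\le\frac{\log n}{16}.
\]
By Fano's inequality, the probability that $\hat\pi$ does not miss $k$ is at most
\[
\frac{(\log n)/16+\log2}{(\log n)/4}\le\frac12.
\]
The average regret is therefore at least $8^{-L}\delta/2$.
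Since $\log n$ and $\ell$ agree up to factors depending only on $L$, the proof is complete.

\end{document}
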